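# A Short Proof of Strong Convergence for a Viscosity Iteration with W-Mappings and an Inverse-Strongly Monotone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Zhang proved that an averaged viscosity iteration in a Hilbert space converges in norm to a common fixed point of countably many nonexpansive mappings that also solves a variational inequality for an $\alpha$-inverse-strongly monotone mapping, provided that such a point exists. We give a short, self-contained proof. It applies one elementary fact about convex combinations, first to the outer averaging step and then to each layer of the $W$-mapping. Their conditions on the viscosity and averaging parameters are retained, while the step sizes may vary freely in an interval $[a,2\alpha]$ with $a>0$.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F(T)$ is the set of fixed points of a mapping $T$. For $A:C\to H$, put

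$$\mathrm{VI}(C,A)=\{u\in C:\langle Au,w-u\rangle\ge0\ \text{ for all } w\in C\}.\tag{1.1}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $u\in K$, $h\in H$, and $t>0$,

$$u=P_K(u+th)\iff\langle h,w-u\rangle\le0\ \text{ for all } w\in K.\tag{1.2}$$

Our terminology is the usual one.

(a) A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0<\kappa<1$.

(b) For $\alpha>0$, $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Such a mapping is $(1/\alpha)$-Lipschitz.

(c) A bounded linear operator $B$ on $H$ is *strongly positive* with constant $\overline\gamma>0$ if $\langle Bh,h\rangle\ge\overline\gamma\|h\|^2$ on $H$.

For $A$ as in (b), expansion of the square gives

$$\|(I-rA)x-(I-rA)y\|^2\le\|x-y\|^2-r(2\alpha-r)\|Ax-Ay\|^2\qquad(r>0).\tag{1.3}$$

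Thus $R_r:=P_C(I-rA)$ is nonexpansive for $0<r\le2\alpha$. By (1.2), $F(R_r)=\mathrm{VI}(C,A)$.

Takahashi and Toyoda [1] approximated points of $F(S)\cap\mathrm{VI}(C,A)$ weakly, for a nonexpansive $S$, by means of

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SR_{r_n}x_n.\tag{1.4}$$

Iiduka and Takahashi [2] obtained norm convergence by replacing the first $x_n$ on the right with a fixed anchor. For the fixed point problem alone, Marino and Xu [3] used a contraction $f$ and a strongly positive $B$ to select the limit:

$$x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)Sx_n.\tag{1.5}$$

Countably many nonexpansive mappings $T_k:C\to C$ can be handled through the $W$-mappings of Shimoji and Takahashi [4]. Given weights $\gamma_k\in(0,1)$, these are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.6}$$

By downward induction, each $U_{n,k}$ is a nonexpansive self-mapping of $C$ that fixes every common fixed point of the family.

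Cheng and Zhang [5, Theorem 2.1] combined these constructions in the iteration (2.1) below. Their proof compares consecutive iterates in order to apply a lemma of Suzuki. It also uses the limit $W=\lim_nW_n$, the uniform convergence to this limit on bounded sets, the description of $F(W)$, and the maximal monotonicity of $A$ plus the normal cone of $C$.

A more economical method examines only those indices at which the distance to the expected limit almost fails to decrease. This idea comes from Maingé [6] and Saejung and Yotkaew [7], and it is developed for sequences of mappings in [8, 9]. The closest work, and the most direct treatment of $W$-mappings known to us, is that of Sulaver [10, Theorem 4.3]. It concerns a related scheme without $B$ or outer averaging, and it already dispenses with the limit $W$ and admits arbitrary weights in $(0,1)$. Besides the standard viscosity estimates, that argument has three components:

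1. A descent inequality for the projected step [10, Lemma 2.2], which for $r<2\alpha$ and $q\in\mathrm{VI}(C,A)$ gives
$$\|R_rx-q\|^2\le\|x-q\|^2-c\|x-R_rx\|^2,\qquad c>0.\tag{1.7}$$
2. Weighted residual inequalities for $W_n$ and for the composite operator [10, Theorems 3.1 and 4.2].
3. Two separate convergence arguments, according to whether $\|x_n-q\|$ is eventually nonincreasing.

The purpose of this paper is to prove the theorem of Cheng and Zhang with less. The first component is removed entirely, because the two averaging steps that follow $R_{r_n}$ in the iteration already force its residual to vanish on the indices that matter. The second is reduced to a short induction with no constants to track. The third is replaced by one contradiction along one subsequence. Unlike the estimates of [10], our argument relies on the outer averaging and yields no rates.

The individual devices have precedents. The induction is a sequential form of the strict convexity argument for $W$-mappings [4], and a qualitative counterpart of the recursion in [10]. That one averaged factor suffices to separate the approximate fixed points of a composition is familiar from the theory of strongly nonexpansive sequences [11]. Passing to a convergent subsequence of step sizes occurs, for instance, in [12]. Estimates (2.5) and (2.7) and the final product argument are standard; compare [3, 10]. Arguments without a case distinction also occur in the literature on split feasibility problems. Our contribution is the arrangement that makes the remaining machinery unnecessary.

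Two classical lemmas are needed. They are Hilbert space cases of Schu's lemma [13] and Browder's demiclosedness principle [14], and we include their proofs. We write $g_n\approx h_n$ when $\|g_n-h_n\|\to0$, and we use the identity

$$t\|g-q\|^2+(1-t)\|h-q\|^2-\|tg+(1-t)h-q\|^2=t(1-t)\|g-h\|^2.\tag{1.8}$$

**Lemma 1.1.** *Let $z_n=t_ng_n+(1-t_n)h_n$ in $H$, where $0<\liminf t_n\le\limsup t_n<1$. Suppose that, for some $q\in H$ and $\rho\ge0$,*

$$\limsup\|g_n-q\|\le\rho,\qquad\limsup\|h_n-q\|\le\rho,\qquad\liminf\|z_n-q\|\ge\rho.$$

*Then $g_n\approx z_n\approx h_n$.*

*Proof.* By (1.8), $\limsup t_n(1-t_n)\|g_n-h_n\|^2\le0$. Hence $g_n-h_n\to0$, and $z_n-h_n=t_n(g_n-h_n)\to0$. $\square$

**Lemma 1.2.** *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup p$, and $Tx_n\approx x_n$, then $p\in F(T)$.*

*Proof.* Continuity gives closedness. Let $g,h\in F(T)$ and $z=tg+(1-t)h$ with $0\le t\le1$. Since $Tz$ is no farther than $z$ from $g$ and from $h$, comparing (1.8) for $q=Tz$ and for $q=z$ gives $\|z-Tz\|^2\le0$.

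For the last assertion, $p\in C$ because $C$ is weakly closed, and $\|x_n-Tp\|\le\|x_n-p\|+o(1)$. As $\{x_n\}$ is bounded,

$$\|p-Tp\|^2=\|x_n-Tp\|^2-\|x_n-p\|^2-2\langle x_n-p,p-Tp\rangle\le o(1).\qquad\square$$

## 2. Main Results

**Theorem 2.1.** *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, that $T_1,T_2,\ldots:C\to C$ are nonexpansive, and that*

$$F:=\bigcap_{k=1}^\infty F(T_k)\cap\mathrm{VI}(C,A)\ne\emptyset.$$

*Let $f:C\to H$ be a $\kappa$-contraction, let $B$ be a strongly positive bounded linear operator on $H$ with constant $\overline\gamma$, and let $0<\gamma<\overline\gamma/\kappa$. Form $W_n$ by (1.6) with weights $\gamma_k\in(0,1)$. Starting from $x_1\in C$, set*

$$\begin{aligned}y_n&=\beta_n\gamma f(x_n)+(I-\beta_nB)W_nP_C(I-r_nA)x_n,\\x_{n+1}&=\alpha_nx_n+(1-\alpha_n)P_Cy_n,\end{aligned}\tag{2.1}$$

*where $\alpha_n,\beta_n\in(0,1)$ and*

(i) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;

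(ii) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

(iii) $\{r_n\}\subset[a,2\alpha]$ *for some* $a>0$.

*Then $\{x_n\}$ converges in norm to the unique $q\in F$ such that*

$$\langle\gamma f(q)-Bq,p-q\rangle\le0\quad\text{for all }p\in F.\tag{2.2}$$

*Equivalently, $q=P_F(\gamma f+I-B)(q)$.*

*Proof.* **First, we construct $q$.** Put $\mu=(\overline\gamma-\gamma\kappa)/2>0$. Since $\|h-tBh\|^2\le(1-2t\overline\gamma+t^2\|B\|^2)\|h\|^2$ for $t>0$, we have $\|I-tB\|\le1-t\overline\gamma+O(t^2)$ as $t\downarrow0$. So there is $\tau\in(0,1/\mu)$ with

$$\|I-tB\|+t\gamma\kappa\le1-\mu t\qquad(0<t\le\tau).\tag{2.3}$$

The set $F$ is closed and convex by Lemma 1.2. By (2.3), $P_F(I+\tau(\gamma f-B))$ is a contraction of $F$, so it has exactly one fixed point $q$. By (1.2), this fixed point equation is equivalent to (2.2), and also to the same equation with $1$ in place of $\tau$.

From now on, $n$ is so large that $\beta_n\le\tau$. Write

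$$v=\gamma f(q)-Bq,\qquad d_n=\|x_n-q\|,\qquad u_n=R_{r_n}x_n,\qquad z_{n,k}=U_{n,k}u_n.$$

The mappings $R_{r_n}$, $U_{n,k}$, and $T_k$ are nonexpansive and fix $q$. Therefore

$$u_n,\quad z_{n,k},\quad T_kz_{n,k+1}\quad\text{lie within distance }d_n\text{ of }q\qquad(1\le k\le n).\tag{2.4}$$

**Next, we estimate one step.** We have $y_n-q-\beta_nv=(I-\beta_nB)(z_{n,1}-q)+\beta_n\gamma(f(x_n)-f(q))$, so (2.3) and (2.4) give

$$\|y_n-q-\beta_nv\|\le(1-\mu\beta_n)d_n.\tag{2.5}$$

Hence $\|y_n-q\|\le\max\{d_n,\|v\|/\mu\}$. The same bound holds for $d_{n+1}$, because $d_{n+1}\le\alpha_nd_n+(1-\alpha_n)\|y_n-q\|$. Thus $\{x_n\}$ is bounded, and $y_n-z_{n,1}=\beta_n(\gamma f(x_n)-Bz_{n,1})\to0$. As $z_{n,1}\in C$, it follows that

$$y_n\approx z_{n,1}\approx P_Cy_n.\tag{2.6}$$

Squaring (2.5) gives $\|y_n-q\|^2\le(1-\mu\beta_n)d_n^2+2\beta_n\langle v,y_n-q\rangle$. By convexity of the square,

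$$d_{n+1}^2\le(1-\lambda_n)d_n^2+\frac{2\lambda_n}{\mu}\langle v,y_n-q\rangle,\qquad\lambda_n:=\mu(1-\alpha_n)\beta_n.\tag{2.7}$$

Here $0<\lambda_n<1$, $\lambda_n\to0$, and $\sum_n\lambda_n=\infty$.

**Next, we fix $\varepsilon>0$ and show that**

$$d_{n+1}^2\le(1-\lambda_n)d_n^2+\lambda_n\varepsilon\quad\text{for all sufficiently large }n.\tag{2.8}$$

Suppose that the inequality fails on an infinite set $J$ of indices. After thinning $J$, we may assume that along $J$

$$d_n\to\rho,\qquad r_n\to r\in[a,2\alpha],\qquad x_n\rightharpoonup p.$$

Until the contradiction is reached, all limits are taken as $n\to\infty$ in $J$.

The failure of (2.8) gives $\liminf d_{n+1}\ge\rho$, while (2.4) and (2.6) give $\limsup\|P_Cy_n-q\|\le\rho$. Lemma 1.1, applied to $x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_Cy_n$, yields $x_n\approx P_Cy_n$. By (2.6),

$$x_n\approx y_n\approx z_{n,1}.\tag{2.9}$$

In particular, $\liminf\|z_{n,k}-q\|\ge\rho$ for $k=1$. Whenever this bound holds for some $k$, (2.4) allows us to apply Lemma 1.1 to $z_{n,k}=\gamma_kT_kz_{n,k+1}+(1-\gamma_k)u_n$, $n\ge k$, which gives

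$$T_kz_{n,k+1}\approx z_{n,k}\approx u_n.\tag{2.10}$$

The bound then holds for $k+1$, since $\|z_{n,k+1}-q\|\ge\|T_kz_{n,k+1}-q\|=\|z_{n,k}-q\|+o(1)$. By induction, (2.10) holds for every $k$.

By (2.9) and (2.10), $x_n\approx u_n\approx z_{n,k}$ for every $k$. Also $\|R_rx_n-u_n\|\le|r-r_n|\,\|Ax_n\|\to0$. Consequently,

$$R_rx_n\approx x_n,\qquad T_kx_n\approx T_kz_{n,k+1}\approx x_n\quad(k\ge1),$$

and Lemma 1.2 shows that $p\in F$. However, (2.7) and the failure of (2.8) give $\langle v,y_n-q\rangle>\mu\varepsilon/2$ on $J$. Since $y_n\rightharpoonup p$ by (2.9), we get $\langle v,p-q\rangle>0$, contrary to (2.2). This proves (2.8).

**Finally, we iterate (2.8).** For a sufficiently large $N$ and all $n\ge N$,

$$d_{n+1}^2-\varepsilon\le(d_N^2-\varepsilon)\prod_{j=N}^n(1-\lambda_j).$$

The product tends to $0$ because $\sum_j\lambda_j=\infty$. Thus $\limsup d_n^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to q$. $\square$

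**Remark 2.2.** Theorem 2.1 contains [5, Theorem 2.1]. That result assumes in addition that $|r_{n+1}-r_n|\to0$, that $\sup_nr_n<2\alpha$, that $\sup_k\gamma_k<1$, that $B$ is self-adjoint, and that $f$ and $B$ map $C$ into itself.

The endpoint $r_n=2\alpha$ also shows that (1.7) is not implicit in our proof. For $C=H=\mathbb R$, $A=I$, $\alpha=1$, and $r=2$, we have $R_r=-I$. Then (1.7) fails for every $c>0$, although this step size is allowed in Theorem 2.1.

Two special cases follow. Choosing $T_1=T$ and $T_k=I$ for $k\ge2$ gives a statement about one mapping.

**Corollary 2.3.** *Let $A$, $B$, $f$, $\gamma$, $\{\alpha_n\}$, $\{\beta_n\}$, and $\{r_n\}$ be as in Theorem 2.1. Let $T:C\to C$ be nonexpansive with $F:=F(T)\cap\mathrm{VI}(C,A)\ne\emptyset$, and let $0<\gamma_1<1$. Then the iteration (2.1), with $\gamma_1T+(1-\gamma_1)I$ in place of $W_n$, converges in norm to the unique $q\in F$ satisfying (2.2).*

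When $B=I$, $\gamma=1$, and $f(C)\subset C$, the point $y_n$ lies in $C$ and the outer projection can be omitted.

**Corollary 2.4.** *Let $A$, $\{T_k\}$, $F\neq\emptyset$, $\{W_n\}$, $\{\alpha_n\}$, $\{\beta_n\}$, and $\{r_n\}$ be as in Theorem 2.1, and let $f:C\to C$ be a contraction. For every $x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl[\beta_nf(x_n)+(1-\beta_n)W_nP_C(I-r_nA)x_n\bigr]$$

*converges in norm to the unique fixed point of $P_Ff$.*
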